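# The Cost of Locating Partial Covariate Effects in Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate may act on some quantiles of a response and not on others. Uniform penalties retain such a covariate and estimate its coefficient function at the root-$n$ rate, but they do not identify the quantile levels at which its effect is absent. We determine how far this can be improved, for uncensored data with a fixed number of bounded covariates and a positive, Lipschitz conditional density.

No estimator can both consistently return zero on the intervals where a coefficient vanishes and be root-$n$ consistent in supremum norm at every fixed distribution. The cost is described by a series test. Suppose that the probability of missing such an interval of given length must be at most $e^{-c\lambda_n}$, uniformly over the model, where $\lambda_n=n^{o(1)}$ increases regularly to infinity. We construct an estimator with error $O_p(n^{-1/2})+h_n$, where $h_n$ is nonincreasing, depends on the distribution, and satisfies $\sum_n h_n^2/\lambda_n<\infty$. Conversely, every such sequence is a lower bound, at one fixed distribution, for all estimators that meet the requirement. Hence the root-$n$ rate can be kept at every distribution, along sample sizes of logarithmic density one, if and only if $\lambda_n=O(\log n)$.

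If the remaining zeros of the coefficients have finite order, a refined estimator converges weakly along sample sizes outside an exceptional set governed by the same test. Its limiting covariance is no larger than that of the usual oracle, and its variance is smaller by an unbounded factor near the start of a partial effect.

**Keywords:** Lower bound; Oracle property; Partial effects; Quantile regression; Shrinkage estimation; Variable selection

## 1 Introduction

Risk factors often matter in only one part of an outcome distribution. In the dialysis study analyzed by Peng and Huang (2008), for example, restless leg symptoms were associated with the lower quantiles of survival time but apparently not with the upper ones. An analyst facing such a *partial effect* wants to know whether the covariate matters, where it matters, and how large its effect is.

These questions can be posed in the global quantile regression model

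$$Q_Y(\tau\mid Z)=Z^T\beta_0(\tau),\qquad \tau\in\Delta=[\tau_L,\tau_U], \tag{1}$$

where $0<\tau_L<\tau_U<1$ and $Z$ is a $p$-vector whose first component is one. Peng, Xu and Kutner (2014) answered the first and third questions with an adaptive LASSO whose weights do not depend on $\tau$. Their estimator removes the covariates whose coefficients vanish on all of $\Delta$. It has the same weak limit as the oracle estimator, which omits those covariates in advance. Zheng et al (2015) and Jacobson et al (2026) developed this form of oracle property in high dimensions.

This leaves the second question open. For a retained covariate the oracle limit is nondegenerate at every level, so the estimate is not zero where the effect is absent. Penalizing each level separately does produce such zeros (Wu and Liu, 2009). However, Volgushev et al (2014) proved that the adaptive LASSO then loses the uniform root-$n$ rate when a coefficient changes sign or runs into zero. They recovered the rate by pooling the weights across levels. Their lower bound concerns one estimator, so it does not tell us whether a different method could answer all three questions.

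General lower bounds for sparse estimators do not settle this either. Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection inflates the risk along parameters that move with the sample size. Oracle properties are statements about a fixed distribution, and they coexist with those bounds.

In this paper we show that, for partial effects, the conflict occurs at a fixed distribution and for every estimator. It occurs already with one binary covariate whose coefficient is infinitely differentiable, zero up to some level, and nondecreasing afterwards. We then determine the size of the conflict, with $p$ fixed and under the regularity conditions of Peng et al (2014). Thresholding each level loses the root-$n$ rate at all large sample sizes. The unavoidable loss is confined to a set of sample sizes that can be made arbitrarily sparse, and a series test relates its size to the required reliability of selection. Finally, under a finite-order condition on the remaining zeros, we show that the levels at which an effect is absent can be used to improve on the oracle estimator.

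Several of our tools have earlier sources. Testing increments at all scales follows Dümbgen and Spokoiny (2001). The lower bounds combine a change of measure in the manner of Brown and Low (1996) with the superposition of perturbations used in slow-rate theorems (Devroye, 1983). The idea that consistent selection and efficient estimation can be reconciled by summing over sample sizes appears, in a prediction setting, in van Erven et al (2012).

## 2 The Proposed Methods

### 2.1 Shrinkage over intervals of quantile levels

We observe $n$ independent copies $(Y_i,Z_i)$ of $(Y,Z)$. The superscript $(j)$ denotes the $j$th component of a vector, and $|A|$ denotes the Lebesgue measure of $A\subset\Delta$. We write $\|b\|_\Delta=\sup_{\tau\in\Delta}\max_j|b^{(j)}(\tau)|$.

For $j\ge2$, a *null interval* of covariate $j$ is a closed interval in $\Delta$, of positive length, on which $\beta_0^{(j)}$ vanishes. Let $N_j$ be the closure of the union of these intervals.

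Throughout, the tuning sequence is positive and satisfies

$$\lambda_n\uparrow\infty,\qquad \lambda_n/\sqrt n\ \text{ is nonincreasing},\qquad \lambda_n=n^{o(1)}. \tag{2}$$

After a change of finitely many terms, this includes every positive power of $\log n$. It also allows arbitrarily slow divergence.

Let $\tilde\beta_n(\tau)$ be the estimator of Koenker and Bassett (1978). It minimizes $\sum_i\rho_\tau(Y_i-Z_i^Tb)$, where $\rho_\tau(u)=u(\tau-1\{u<0\})$. Call a closed interval $I\subset\Delta$ *quiet* for covariate $j\ge2$ if $|I|\ge\lambda_n^{-1/2}$ and, for all $s,t\in I$,

$$\begin{aligned}
\sqrt n\,|\tilde\beta_n^{(j)}(t)|&\le(\lambda_n|I|)^{1/2},\\
\sqrt n\,|\tilde\beta_n^{(j)}(t)-\tilde\beta_n^{(j)}(s)|&\le(\lambda_n|t-s|)^{1/2}+\lambda_n^{-1/2}.
\end{aligned} \tag{3}$$

Let $\hat N_j$ be the union of the quiet intervals, with $\hat N_1=\emptyset$. The interval shrinkage estimator is

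$$\hat\beta_n^{IS,(j)}(\tau)=\tilde\beta_n^{(j)}(\tau)\,1\{\tau\notin\hat N_j\}.$$

The second inequality in (3) is the essential one. The estimation errors at neighboring levels are nearly equal, so a small coefficient is detectable if it changes quickly. A nonzero value can therefore be wrongly removed only if the coefficient stays near that value over a sufficiently long range of levels. The ranges occupied by values of different orders of magnitude are disjoint, and their total length is at most one.

### 2.2 Asymptotic results

For $K\ge1$, let $\mathcal P_K$ be the set of distributions that satisfy (1) and the following conditions.

- **C1** (i) $\|Z\|\le K$; (ii) the eigenvalues of $\Sigma=E(ZZ^T)$ are at least $1/K$; (iii) $\beta_0$ is Lipschitz on $\Delta$ with constant $K$.
- **C2** For every $\tau\in\Delta$, the residual $Y-Z^T\beta_0(\tau)$ has a density $f_\tau(\cdot\mid z)$ given $Z=z$. For all $z$ and $|x|\le1/K$, (i) $1/K\le f_\tau(x\mid z)\le K$; (ii) $|f_\tau(x\mid z)-f_\tau(0\mid z)|\le K|x|$.

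Put $\mathcal P=\bigcup_K\mathcal P_K$. These are the conditions of Peng et al (2014) with the constants made explicit. The upper bound on the density follows from their assumptions because a density integrates to one.

We use two notions of correct shrinkage. An estimator $\hat\beta_n$ is *level-wise consistent* if, at every $P\in\mathcal P$,
$$P\{\hat\beta_n^{(j)}(\tau)=0\}\to1$$
whenever $\tau$ is interior to a null interval of covariate $j$.

The second notion is stronger. An estimator *has exponent $\lambda_n$* if, for every $K$ and $\ell>0$, there are $c>0$ and $n_0$ such that

$$P\{\hat\beta_n^{(j)}(\tau)\ne0\text{ for some }\tau\in I\}\le e^{-c\lambda_n} \tag{4}$$

for all $n\ge n_0$, $P\in\mathcal P_K$, $j\ge 2$, and null intervals $I$ of covariate $j$ with $|I|\ge\ell$. Thus exponent $\log n$ means a polynomially small error probability.

For $P\in\mathcal P$ and $t>0$, define

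$$m(t)=\sum_{j=2}^p\big|\{\tau\in\Delta:t/2\le|\beta_0^{(j)}(\tau)|\le t\}\big|,\qquad
h_n(P)=\sup\{t>0:nt^2\le64\lambda_n m(t)\},$$

with $\sup\emptyset=0$. The sequence $h_n(P)$ is nonincreasing and is at most $8(p\lambda_n/n)^{1/2}$.

**Theorem 1.** *Assume (2).*

*(i) (Selection.) The estimator $\hat\beta_n^{IS}$ has exponent $\lambda_n$.*

*(ii) (Estimation.) With probability tending to one, uniformly over each $\mathcal P_K$,*

$$\max_j\sup_{\tau\in\hat N_j}|\beta_0^{(j)}(\tau)|\le\max\{h_n(P),\,8(n\lambda_n)^{-1/2}\}. \tag{5}$$

*Consequently $\|\hat\beta_n^{IS}-\beta_0\|_\Delta\le h_n(P)+O_p(n^{-1/2})$.*

*(iii) (Summability.) For every $P\in\mathcal P$,*

$$\sum_{n\ge1}\frac{h_n(P)^2}{\lambda_n}\le4096\,p .$$

The estimator is therefore uniformly consistent. Taking $I=\Delta$ in (4) shows that it also has the selection consistency established by Peng et al (2014).

For comparison, consider thresholding each $\tilde\beta_n^{(j)}(\tau)$ at $(\lambda_n/n)^{1/2}$, which also has exponent $\lambda_n$. A continuous coefficient with a partial effect takes the absolute value $\frac12(\lambda_n/n)^{1/2}$ at some level, and that value is removed with probability tending to one. The error is thus of order $(\lambda_n/n)^{1/2}$ for all large $n$, and the corresponding series is harmonic.

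### 2.3 Lower bounds

Theorem 1 allows $\sqrt n\,h_n(P)$ to be large at some sample sizes. The next result shows that this is unavoidable and that summability is the exact restriction.

Let $\tau^*$ be the midpoint of $\Delta$. Call $P\in\mathcal P$ a *single-onset distribution* if $Z=(1,X)^T$ with $X$ Bernoulli$(1/2)$, and $\beta_0^{(2)}$ is infinitely differentiable, nondecreasing, zero on $[\tau_L,\tau^*]$ and positive on $(\tau^*,\tau_U]$. An *octave* is a set of sample sizes $\{n:2^k\le n<2^{k+1}\}$.

**Theorem 2.** *Let $p=2$.*

*(i) For every level-wise consistent estimator, there are a single-onset distribution and an infinite union of octaves along which*
$$\sqrt n\,\|\hat\beta_n-\beta_0\|_\Delta\to\infty\quad\text{in probability}.$$

*(ii) Assume (2), and let $h_n\ge0$ be nonincreasing with $\sum_nh_n^2/\lambda_n<\infty$. There is a single-onset distribution $P$ such that every estimator with exponent $\lambda_n$ satisfies*
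$$P\{\|\hat\beta_n-\beta_0\|_\Delta\ge h_n\}\to1 .$$

In neither part does the distribution depend on $n$. In part (ii) it does not depend on the estimator either. Randomized estimators are allowed, and the same lower bounds follow for every fixed $p>2$ by appending independent, irrelevant Bernoulli covariates.

Theorems 1 and 2 identify the sample sizes at which the root-$n$ rate can be forced to fail. A set $A$ of sample sizes has *logarithmic density one* if $\sum_{n\le N,\,n\notin A}1/n=o(\log N)$.

**Corollary 1.** *Assume (2) and fix $p\ge2$.*

*(i) For every $P\in\mathcal P$ there is a set $E$ of sample sizes with*

$$\sum_{n\in E}\frac1{n\lambda_n}<\infty \tag{6}$$

*such that $\sqrt n\,h_n(P)\to0$ and $\|\hat\beta_n^{IS}-\beta_0\|_\Delta=O_p(n^{-1/2})$ along $n\notin E$.*

*(ii) Let $E$ be an infinite union of octaves. Then (6) holds if and only if there is a $P\in\mathcal P$ at which every estimator with exponent $\lambda_n$ has $\sqrt n\,\|\hat\beta_n-\beta_0\|_\Delta\to\infty$ in probability along $E$.*

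*(iii) The condition $\lambda_n=O(\log n)$ is necessary and sufficient for the existence of an estimator with exponent $\lambda_n$ that, at every $P\in\mathcal P$, has $\|\hat\beta_n-\beta_0\|_\Delta=O_p(n^{-1/2})$ along a set of logarithmic density one. The set may depend on $P$.*

By Kronecker's lemma, (6) implies $\sum_{n\le N,\,n\in E}1/n=o(\lambda_N)$. The harmonic sum of the exceptional set can thus be made to grow as slowly as desired. By Theorem 2(i), it cannot be made finite at every distribution.

### 2.4 An extension that improves on the oracle

On a null interval, $\tilde\beta_n^{(j)}$ consists of estimation error alone. That error is correlated with the errors at other levels and can be regressed out of them. Wu and Zhou (2019) use such a correction for a finite-dimensional parameter. Chen et al (2017) borrow information across quantile levels in a different way, without zero restrictions.

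Let $J(\tau)=E\{f_\tau(0\mid Z)ZZ^T\}$. The weak limit of $\sqrt n(\tilde\beta_n-\beta_0)$ is the centered Gaussian process $\mathbb G$ with covariance

$$\Gamma(s,t)=(s\wedge t-st)\,J(s)^{-1}\Sigma J(t)^{-1}.$$

Our target is the *anchored process*

$$\mathbb G^A(\tau)=\mathbb G(\tau)-E\{\mathbb G(\tau)\mid\mathbb G^{(j)}(t):t\in N_j,\ 2\le j\le p\}.$$

For a finite set $T$ of pairs $(j,t)$ and a function $b:\Delta\to\mathbb R^p$, write $b(T)=(b^{(j)}(t))_{(j,t)\in T}$ and

$$(\mathcal R_Tb)(\tau)=\operatorname{cov}\{\mathbb G(\tau),\mathbb G(T)\}\,[\operatorname{var}\mathbb G(T)]^{-1}b(T).$$

Obtain $\hat{\mathcal R}_T$ by replacing $\Sigma$ with its sample version and $J$ with the estimator of Powell (1991),

$$\hat J(\tau)=\frac1{2n^{3/4}}\sum_{i=1}^nZ_iZ_i^T\,1\{|Y_i-Z_i^T\tilde\beta_n(\tau)|\le n^{-1/4}\}.$$

These operators are set to zero if $T$ is empty or a required inverse does not exist.

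Put $d_n=\lceil\log(2+\lambda_n)\rceil$ and $\delta_n=|\Delta|/d_n$. For a grid point $t=\tau_L+i\delta_n$, $0\le i\le d_n$, let $V_n(t)=[t-\delta_n,t+\delta_n]\cap\Delta$. The *anchors* are the pairs in

$$\hat T_n=\Big\{(j,t):j\ge2,\ t\text{ a grid point},\ \sup_{\tau\in V_n(t)}\sqrt n\,|\tilde\beta_n^{(j)}(\tau)|\le d_n\Big\}.$$

The anchored estimator is defined by

$$\check\beta_n=\tilde\beta_n-\hat{\mathcal R}_{\hat T_n}\tilde\beta_n,\qquad
\hat\beta_n^{A,(j)}(\tau)=\check\beta_n^{(j)}(\tau)\,1\{\tau\notin\hat N_j\}.$$

We consider two further conditions, each for all $j\ge2$.

- **C3** Every zero $\tau_0\notin N_j$ of $\beta_0^{(j)}$ has finite order: for some $a,c>0$, $|\beta_0^{(j)}(\tau)|\ge c|\tau-\tau_0|^a$ for $\tau\in\Delta$ near $\tau_0$.
- **C4** The set $\{\tau\in\Delta:\beta_0^{(j)}(\tau)\ne0\}$ has finitely many components. Within each component, $\log|\beta_0^{(j)}|$ is concave near any endpoint at which $\beta_0^{(j)}$ vanishes.

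Condition C3 permits ordinary sign changes and does not restrict how an effect leaves a null interval. It holds for all single-onset distributions. Condition C4 permits very flat onsets, such as $e^{-1/x}$ or $\exp(-e^{1/x})$ at distance $x$ from a null interval, as well as powers of $x$.

**Theorem 3.** *Assume (2). The estimator $\hat\beta_n^A$ has exponent $\lambda_n$, and $\|\hat\beta_n^A-\beta_0\|_\Delta=o_p(1)$ at every $P\in\mathcal P$. If $P$ also satisfies C3, the following hold.*

*(i) (Weak convergence.) There is a set $E$ satisfying (6) such that, along $n\notin E$, the process $\sqrt n(\hat\beta_n^A-\beta_0)$ converges weakly to $\mathbb G^A$ in $\ell^\infty(\Delta)^p$.*

*(ii) (All sample sizes.) If in addition C4 holds and $\lambda_n=O(\log n)$, then $E$ may be taken empty.*

*(iii) (Comparison with the oracle.) Let $S=\{1\}\cup\{j:\beta_0^{(j)}\not\equiv0\}$, and let $\mathbb G^{or}$ be the limit process of the unpenalized estimator that uses only the covariates in $S$. Then $\mathbb G^{or}$ is the sum of $\mathbb G^A_S$ and an independent centered Gaussian process. For $j\in S\setminus\{1\}$ with $N_j\neq\emptyset$,*

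$$\frac{\operatorname{var}\mathbb G^{A,(j)}(\tau)}{\operatorname{var}\mathbb G^{or,(j)}(\tau)}\le C\operatorname{dist}(\tau,N_j),\qquad\tau\in\Delta,$$

*where $C$ depends only on $p$, $\Delta$ and the constant $K$ in C1–C2.*

The distributions in Theorem 2 satisfy C3. Hence the exceptional set in Theorem 3(i) cannot be removed, and the series test of Corollary 1(ii) remains exact within this class.

## 3 Examples

**Example 1.** Corollary 1 and Theorem 2(i) give the following conclusions about the root-$n$ rate in supremum norm over $\mathcal P$.

| Exponent $\lambda_n$ | Attainable at every $P$ | Unavoidable at some $P$ |
|---|---|---|
| $\log\log n$ | Root-$n$ outside a set with harmonic sum $o(\log\log N)$ | Failure along infinitely many octaves |
| $\log n$ | Root-$n$ along a set of logarithmic density one | Failure along infinitely many octaves |
| $\log n\,\log\log n$ | Root-$n$ along a subsequence | Failure along every set of logarithmic density one |
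| $\log n\,(\log\log n)^2$ | Error $O_p\{(\lambda_n/n)^{1/2}\}$ | Failure along every subsequence |

**Example 2.** Take a single-onset distribution under which $Y$ is uniform on $(0,1)$ given $X=0$. Let $q=q(\tau)$ be the derivative of the quantile function given $X=1$, so that $q=1$ on $[\tau_L,\tau^*]$. For independent Brownian bridges $B_0$ and $B_1$,

$$\mathbb G^{(2)}=\sqrt2\,(qB_1-B_0)=\frac{q+1}{\sqrt2}(B_1-B_0)+\frac{q-1}{\sqrt2}(B_1+B_0).$$

Anchoring conditions on $B_1-B_0$ over $[\tau_L,\tau^*]$. For $\tau>\tau^*$, the Markov property gives

$$\operatorname{var}\mathbb G^{A,(2)}(\tau)=(q+1)^2\frac{(\tau-\tau^*)(1-\tau)}{1-\tau^*}+(q-1)^2\tau(1-\tau).$$

The oracle variance is $2(q^2+1)\tau(1-\tau)$. With $\tau^*=0.5$, $\tau=0.6$ and $q$ close to one, anchoring reduces the variance to about one third of the oracle value.

## 4 Remarks

The exceptional sample sizes have a simple source. A fixed nonzero scalar is comparable with $n^{-1/2}$ during only one range of sample sizes, which a limit theorem ignores. A function rising from zero can pause at infinitely many heights, and each pause resembles a null interval during its own range of sample sizes. The series test expresses the fact that all the pauses must fit inside $\Delta$.

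Theorem 3 is a statement at a fixed distribution, as is the usual oracle property. It does not assert uniformity over shrinking neighborhoods, nor semiparametric efficiency among all estimators. The thresholds in (3) were chosen for the proofs and have not been calibrated for finite samples.

Theorem 1 uses the preliminary estimator only through parts (ii) and (iii) of Lemma 1 below. It therefore applies to any estimator of a continuous coefficient function that satisfies those bounds. We have not verified them for censored data or for growing $p$.

## Appendix A: Proof of Theorem 1

In this appendix, $c$, $C$ and the meaning of "large $n$" depend only on $K$, $p$, $\Delta$ and the sequence $(\lambda_n)$. Outer probabilities are understood where needed.

Let $U_i=F(Y_i\mid Z_i)$, where $F$ is the conditional distribution function. Each $U_i$ is uniform and independent of $Z_i$, and $1\{Y_i\le Z_i^T\beta_0(\tau)\}=1\{U_i\le\tau\}$ for $\tau\in\Delta$. Define

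$$\mathbb W_n(\tau)=n^{-1/2}\sum_iZ_i(\tau-1\{U_i\le\tau\}),\qquad
\mathbb L_n=J^{-1}\mathbb W_n,$$
$$\mathbb D_n=\sqrt n(\tilde\beta_n-\beta_0),\qquad \mu_n=\sqrt n\,\beta_0 .$$

The eigenvalues of $J(\tau)$ lie in $[c,C]$. Since $f_t(0\mid z)=f_s(z^T\{\beta_0(t)-\beta_0(s)\}\mid z)$, conditions C1–C2 show that $J$ and $J^{-1}$ are Lipschitz.

**Lemma 1.** *For large $n$ and all $P\in\mathcal P_K$:*

*(i) $P(\|\mathbb D_n-\mathbb L_n\|_\Delta>n^{-1/5})\le\exp(-n^{1/50})$.*

*(ii) $P(\|\mathbb D_n\|_\Delta>x)\le Ce^{-cx^2}$ for $1\le x\le\lambda_n^{1/2}$.*

*(iii) With probability at least $1-e^{-c\lambda_n}$, for all $j$ and all $s,t\in\Delta$,*
$$|\mathbb D_n^{(j)}(t)-\mathbb D_n^{(j)}(s)|\le(\lambda_n|t-s|)^{1/2}+\lambda_n^{-1/2}.$$

*Proof.* We use two standard facts about the supremum $M$ of the absolute value of a normalized empirical process. For a VC-type class, $EM$ is at most a constant times the $L_2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). For functions bounded by $B$ with variances at most $\sigma^2$,
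$$P\{M>2EM+C\sigma\sqrt y+CBy/\sqrt n\}\le e^{-y},\qquad y>0$$
(Bousquet, 2002).

Let $I\subset[0,1]$ be an interval of length at most $v\le2$. The increments of $\mathbb W_n$ over $I$ are indexed by a VC-type class with envelope $K(v+1\{U\in I\})$, whose $L_2$ norm is at most $C\sqrt v$. Hence

$$P\Big\{\sup_{s,t\in I}\|\mathbb W_n(t)-\mathbb W_n(s)\|>x\sqrt v\Big\}\le Ce^{-cx^2},\qquad0<x\le\sqrt{nv}. \tag{7}$$

Because $\mathbb W_n(0)=0$, the case $I=[0,1]$ also bounds $\sup_\tau\|\mathbb W_n(\tau)\|$.

For (i), put $r_n=n^{-1/2+1/50}$ and $\Psi_n(b,\tau)=n^{-1/2}\sum_iZ_i(\tau-1\{Y_i\le Z_i^Tb\})$. For $\|u\|\le r_n$, the summands of $\Psi_n(\beta_0(\tau)+u,\tau)-\mathbb W_n(\tau)$ are bounded and have variance at most $Cr_n$. Their mean is $-J(\tau)u+O(r_n^2)$.

Take a $1/n$-net of the pairs $(\tau,u)$, with at most $n^C$ elements. Moving to the nearest net point changes a summand only on two slabs of half-width $C/n$ about the hyperplanes of that net point. Each slab has probability at most $C/n$. Apply Bernstein's inequality to the net points and to the slab indicators. With probability at least $1-n^C\exp(-2n^{1/50})$,

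$$\sup_{\tau\in\Delta,\ \|u\|\le r_n}\|\Psi_n(\beta_0(\tau)+u,\tau)-\mathbb W_n(\tau)+\sqrt nJ(\tau)u\|\le C(r_nn^{1/50})^{1/2}=Cn^{-23/100}. \tag{8}$$

By (7), also $\sup_\tau\|\mathbb W_n(\tau)\|\le n^{1/60}$ with probability at least $1-C\exp(-cn^{1/30})$.

On these events, $-u^T\Psi_n(\beta_0(\tau)+u,\tau)>0$ whenever $\|u\|=r_n$. Since $-\sqrt n\Psi_n$ is a subgradient of the convex objective, every minimizer lies within $r_n$ of $\beta_0(\tau)$. Almost surely no regression hyperplane contains more than $p$ observations, so $\|\Psi_n(\tilde\beta_n(\tau),\tau)\|\le Kp/\sqrt n$. Substitution in (8) proves (i). Part (ii) follows from (i), (7) and $\lambda_n=n^{o(1)}$.

For (iii), consider the intervals $[i2^{-k},(i+2)2^{-k}]\cap[0,1]$ with $\lambda_n^{-2}\le2^{-k}\le1$. There are $O(\lambda_n^2)$ of them. Each pair $s,t$ lies in one for which $v=2^{1-k}\le4\max(|t-s|,\lambda_n^{-2})$. Apply (7) to all these intervals with $x=c'\sqrt{\lambda_n}$, and use

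$$\mathbb L_n(t)-\mathbb L_n(s)=J(t)^{-1}\{\mathbb W_n(t)-\mathbb W_n(s)\}+\{J(t)^{-1}-J(s)^{-1}\}\mathbb W_n(s).$$

For small $c'$, all increments of $\mathbb L_n$ are at most half the bound in (iii), except with probability $C\lambda_n^2e^{-c\lambda_n}$. Part (i) and $2n^{-1/5}\le\lambda_n^{-1/2}/2$ complete the proof. ∎

*Proof of Theorem 1(i).* On a null interval, $\sqrt n\tilde\beta_n^{(j)}=\mathbb D_n^{(j)}$. Once $\lambda_n^{-1/2}\le\ell$, Lemma 1 shows that all null intervals of length at least $\ell$ are quiet, except with probability $Ce^{-c\ell\lambda_n}+e^{-c\lambda_n}$. This gives (4).

*Proof of Theorem 1(ii).* Work on the event that the bound in Lemma 1(iii) holds and $\|\mathbb D_n\|_\Delta\le\lambda_n^{1/4}$. Its probability tends to one uniformly over $\mathcal P_K$.

Let $I$ be quiet for covariate $j$, and let $M=\max_I|\mu_n^{(j)}|$ be attained at $\tau_0$. Since $\lambda_n^{1/4}\le(\lambda_n|I|)^{1/2}$, the inequalities (3) give

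$$M\le2(\lambda_n|I|)^{1/2},\qquad
|\mu_n^{(j)}(\tau)-\mu_n^{(j)}(\tau_0)|\le2(\lambda_n|\tau-\tau_0|)^{1/2}+2\lambda_n^{-1/2}\quad(\tau\in I).$$

Suppose $M>8\lambda_n^{-1/2}$. By the second bound, $M/2\le|\mu_n^{(j)}|\le M$ at all points of $I$ within $M^2/(64\lambda_n)$ of $\tau_0$. By the first bound, $|I|\ge M^2/(4\lambda_n)$, so these points have measure at least $M^2/(64\lambda_n)$. Thus $t=M/\sqrt n$ satisfies $nt^2\le64\lambda_nm(t)$, and hence $t\le h_n(P)$. This proves (5). Outside $\hat N_j$ the error is $n^{-1/2}|\mathbb D_n^{(j)}|$, which gives the last assertion.

*Proof of Theorem 1(iii).* By (2),

$$\sum_{n\le N}\frac1{\lambda_n}\le\frac{\sqrt N}{\lambda_N}\sum_{n\le N}n^{-1/2}\le\frac{2N}{\lambda_N}. \tag{9}$$

Whenever $h_n(P)>0$, choose $t_n>h_n(P)/2$ with $nt_n^2\le64\lambda_nm(t_n)$. For $k\in\mathbb Z$, let

$$A_k=\{n:2^{-k-1}<t_n\le2^{-k}\},\qquad
\bar m_k=\sum_{j\ge2}\big|\{\tau:2^{-k-2}<|\beta_0^{(j)}(\tau)|\le2^{-k}\}\big|.$$

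Each pair $(j,\tau)$ is counted for at most two values of $k$, so $\sum_k\bar m_k\le2p$. For $n\in A_k$ we have $m(t_n)\le\bar m_k$, and therefore $n/\lambda_n\le256\cdot4^k\bar m_k$. In particular $A_k$ is finite. Applying (9) at its largest element gives

$$\sum_{n\in A_k}\frac{h_n(P)^2}{\lambda_n}\le4^{1-k}\cdot512\cdot4^k\bar m_k=2048\,\bar m_k .$$

Summing over $k$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

**A two-sample family.** Fix a smooth $\chi:[0,1]\to[0,1]$ that equals one on $[0,(1+\tau_U)/2]$ and zero near $1$. Let $\mathcal G$ consist of the nondecreasing $C^\infty$ functions $g$ on $[0,1]$ that vanish on $[0,\tau^*]$ and satisfy $\|g''\|_\infty\le\eta$. Such functions also satisfy $0\le g,g'\le\eta$.

Under $P_g$, let $X$ be Bernoulli$(1/2)$ and

$$P_g(Y\le y\mid X)=y-X\chi(y)g(y),\qquad0\le y\le1.$$

Fix $\eta<(1-\tau_U)/2$ so small that the conditional densities lie in $[1/2,3/2]$. These densities are uniformly Lipschitz on $(0,1)$. The quantile function $Q_1$ given $X=1$ satisfies $Q_1(\tau)=\tau+g(Q_1(\tau))$ on $\Delta$. Hence (1) holds with

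$$\beta_0^{(1)}(\tau)=\tau,\qquad\beta_0^{(2)}(\tau)=g(Q_1(\tau))\ge g(\tau).$$

The function $\beta_0^{(2)}$ is smooth and nondecreasing, and it vanishes exactly where $g$ does. All the $P_g$ belong to a single class $\mathcal P_K$.

For $g,\bar g\in\mathcal G$, the chi-squared divergence of $P_g$ from $P_{\bar g}$ is at most
$$\int[\{\chi(g-\bar g)\}']^2\le C\int(g'-\bar g')^2,$$
because $g(0)=\bar g(0)$. By the Cauchy–Schwarz inequality, every event $A$ determined by $n$ observations and independent randomization satisfies

$$P_g(A)\le P_{\bar g}(A)^{1/2}\exp\Big\{Cn\int(g'-\bar g')^2\Big\}. \tag{10}$$

**Smooth staircases.** Fix a nondecreasing $C^\infty$ function $\phi$ that is zero on $(-\infty,0]$ and one on $[1/2,\infty)$. Let $a_k,w_k>0$ be given for $k\ge k_1$, with $\sum_kw_k<\tau_U-\tau^*$. Define

$$x_k=\tau^*+\sum_{i\ge k}w_i,\qquad t_k=x_{k+1}+w_k/2,\qquad\phi_k(y)=\phi\{(y-x_{k+1})/w_k\},$$
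$$g=\sum_{i\ge k_1}a_i\phi_i,\qquad g_k=\sum_{k_1\le i<k}a_i\phi_i .$$

We shall choose the heights and widths so that

$$\sum_ka_kw_k^{-r}<\infty\ \text{ for all }r\ge0,\qquad
\|\phi''\|_\infty\sum_ka_kw_k^{-2}\le\eta,\qquad
\frac{a_{k+1}^2}{w_{k+1}}\le\frac{a_k^2}{2w_k}. \tag{11}$$

Then $g$ and all the $g_k$ lie in $\mathcal G$, and $P_g$ is a single-onset distribution. Under $P_{g_k}$, the interval $[\tau_L,x_k]$ is null, has length at least $|\Delta|/2$, and contains $t_k$ in its interior. Under $P_g$, we have $\beta_0^{(2)}(t_k)\ge a_k$.

The derivatives $\phi_i'$ have disjoint supports, so
$$\int(g'-g_k')^2=\|\phi'\|_2^2\sum_{i\ge k}a_i^2/w_i\le2\|\phi'\|_2^2\,a_k^2/w_k.$$
An error smaller than $a_k$ under $P_g$ requires $\hat\beta_n^{(2)}(t_k)\neq0$. By (10), there is therefore a constant $C_1$, depending only on $\chi$ and $\phi$, such that

$$P_g\{\|\hat\beta_n-\beta_0\|_\Delta<a_k\}\le P_{g_k}\{\hat\beta_n^{(2)}(t_k)\ne0\}^{1/2}\exp(C_1na_k^2/w_k). \tag{12}$$

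**Proof of (i).** Take $k_1=1$ and $w_k=2^{-k-1}(\tau_U-\tau^*)$. We choose increasing powers of two $n_k$ inductively and set $a_k=k/\sqrt{n_k}$.

At stage $k$, the function $g_k$ and the level $t_k$ are already determined. By level-wise consistency at $P_{g_k}$, every sufficiently large $n_k$ satisfies

$$\sup_{n\ge n_k}P_{g_k}\{\hat\beta_n^{(2)}(t_k)\ne0\}\le k^{-2}\exp(-4C_1k^2/w_k).$$

Take $n_k$ so large that, in addition, $a_k\le\eta w_k^{k+2}/\|\phi''\|_\infty$ and, if $k\ge2$, $a_k^2/w_k\le a_{k-1}^2/(2w_{k-1})$. Then (11) holds.

For $n_k\le n<2n_k$ we have $k^2\le na_k^2\le2k^2$. Hence (12) yields
$$P_g\{\sqrt n\,\|\hat\beta_n-\beta_0\|_\Delta<k\}\le1/k,$$
which proves (i).

**Proof of (ii).** Replacing $h_n$ by $h_n+1/n$, we may assume $h_n>0$. Since $\sum_n1/\lambda_n=\infty$, we have $h_n\downarrow0$. Choose $k_0\ge1$ with $2^{-k_0-1}<h_1$. For $k\ge k_0$ define

$$n_k=\max\{n:h_n>2^{-k-1}\},\qquad u_k=4^{-k}n_k/\lambda_{n_k}.$$

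By the monotonicity of $\lambda_n$ and $h_n$,

$$\sum_ku_k\le\sum_k4^{-k}\sum_{n\le n_k}\frac1{\lambda_n}
\le\sum_n\frac1{\lambda_n}\sum_{k:\,2^{-k}<2h_n}4^{-k}
\le\frac{16}3\sum_n\frac{h_n^2}{\lambda_n}<\infty.$$

Choose a summable sequence $v_k\ge k^{-2}$ with $u_k/v_k\to0$, and set

$$a_k=2^{-k},\qquad w_k=\sum_{i=k_0}^k2^{i-k}v_i .$$

Then $\sum_kw_k<\infty$, $w_k\ge v_k\ge k^{-2}$ and $w_{k+1}\ge w_k/2$. For a sufficiently large starting index $k_1$, the total width is less than $\tau_U-\tau^*$ and (11) holds. The resulting $g$ does not depend on the estimator.

For large $n$, define $k=k(n)$ by $2^{-k-1}<h_n\le2^{-k}$. Then $k(n)\to\infty$, $a_k\ge h_n$ and $n\le n_k$. Since $n/\lambda_n$ is nondecreasing,

$$na_k^2/w_k\le\lambda_nu_k/w_k=o(\lambda_n).$$

By (4) with $\ell=|\Delta|/2$, the right side of (12) is at most $\exp\{-c\lambda_n/2+o(\lambda_n)\}$, which tends to zero. ∎

## Appendix C: Proof of Corollary 1

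(i) By Theorem 1(iii), there is a sequence $\varepsilon_n\downarrow0$ with $\sum_nh_n(P)^2/(\varepsilon_n^2\lambda_n)<\infty$. The set $E=\{n:\sqrt n\,h_n(P)>\varepsilon_n\}$ then satisfies (6). Theorem 1(ii) gives the rate outside $E$.

(ii) Suppose that (6) fails for $E$. At every $P$, the set $E$ then contains infinitely many sample sizes outside the exceptional set in (i). Along these, $\hat\beta_n^{IS}$ has the root-$n$ rate.

Conversely, suppose that (6) holds, and let $\mathcal O$ index the octaves in $E$. Then $\sum_{k\in\mathcal O}1/\lambda_{2^{k+1}}<\infty$. Choose $M_k\to\infty$ with $\sum_{k\in\mathcal O}M_k^2/\lambda_{2^{k+1}}<\infty$, and put

$$h_n^2=\sum_{k\in\mathcal O:\ 2^{k+1}>n}2^{-k}M_k^2 .$$

This sequence is nonincreasing, and (9) gives
$$\sum_nh_n^2/\lambda_n\le4\sum_{k\in\mathcal O}M_k^2/\lambda_{2^{k+1}}<\infty.$$
On the octave with index $k\in\mathcal O$ we have $\sqrt n\,h_n\ge M_k$. Theorem 2(ii) supplies the required distribution.

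(iii) Sufficiency follows from (i) and Kronecker's lemma. For necessity, suppose that $\lambda_n$ is not $O(\log n)$. Choose increasing integers $k_r$ with $\lambda_{2^{k_r}}\ge r^3k_r$. Let $E$ be the union of the octaves with indices in $\bigcup_r\{k_r,\ldots,rk_r\}$.

The series in (6) is at most $\sum_rr^{-2}$, so (ii) applies. At $N=2^{rk_r}$,
$$\sum_{n\le N,\,n\in E}1/n\ge(1-1/r)\log N.$$
Thus every set of logarithmic density one meets $E$ infinitely often. At the distribution given by (ii), the root-$n$ rate fails along every such set. ∎

## Appendix D: Proof of Theorem 3

The estimator $\hat\beta_n^{A,(j)}$ vanishes on $\hat N_j$, so it has exponent $\lambda_n$ by the proof of Theorem 1(i). Fix $P\in\mathcal P$. In Steps 1–6, constants may depend on $P$.

**Step 1: the regression operators.** The covariance matrix of a Brownian bridge on the grid has a tridiagonal inverse with entries $O(d_n)$. Its smallest eigenvalue is therefore at least $c/d_n$. By the bounds on $J$ and $\Sigma$, the same is true of $\operatorname{var}\mathbb G(T)$ for every nonempty set $T$ of grid pairs. There are $O(d_n)$ grid pairs, and $\Gamma$ is bounded and Lipschitz. Hence

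$$\begin{aligned}
\|\mathcal R_Tb\|_\Delta&\le Cd_n^2\|b(T)\|_\infty,\\
\|\mathcal R_Tb(t)-\mathcal R_Tb(s)\|&\le Cd_n^2|t-s|\,\|b(T)\|_\infty .
\end{aligned} \tag{13}$$

Slabs form a VC class, so C2 and Lemma 1 give $\sup_\tau\|\hat J(\tau)-J(\tau)\|=O_p(n^{-1/4})$. The estimate of $\Gamma$ has the same uniform rate. By the eigenvalue bound, simultaneously for all $T$ and $b$,

$$\|\hat{\mathcal R}_Tb-\mathcal R_Tb\|_\Delta\le O_p(d_n^Cn^{-1/4})\,\|b(T)\|_\infty . \tag{14}$$

By the definition of $\hat T_n$, it follows that $\|\check\beta_n-\tilde\beta_n\|_\Delta=O_p(d_n^3n^{-1/2})$. Together with (5), this proves uniform consistency. From now on assume C3.

**Step 2: where a coefficient can be small.** Let $\ell_n=\min(\delta_n,\lambda_n^{-1/2})$, so that $\ell_n\to0$ and $\ell_n=n^{-o(1)}$. Let $F_{n,j}$ be the union of the intervals of length at least $\ell_n$ on which $|\beta_0^{(j)}|\le n^{-1/3}$. We claim that

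$$\text{every neighborhood of }N_j\text{ contains }F_{n,j}\text{ for large }n. \tag{15}$$

If $N_j$ is empty, this means that $F_{n,j}$ is eventually empty.

Otherwise, along a subsequence, points of $F_{n,j}$ converge to some $\tau_0\notin N_j$. By continuity, $\tau_0$ is a zero of $\beta_0^{(j)}$. There are then intervals of length $\ell_n$, shrinking to $\tau_0$, on which $|\beta_0^{(j)}|\le n^{-1/3}$. Each contains a point at distance at least $\ell_n/2$ from $\tau_0$. Condition C3 gives $c(\ell_n/2)^a\le n^{-1/3}$, which is false for large $n$.

**Step 3: the anchors.** For a grid pair with $j\ge2$, put $H_n(j,t)=\sup_{V_n(t)}|\mu_n^{(j)}|$. Define the deterministic sets

$$T_n^-=\{(j,t):H_n(j,t)\le d_n^{-3}\},\qquad T_n^+=\{(j,t):H_n(j,t)\le2d_n\}.$$

Since $\|\mathbb D_n\|_\Delta=O_p(1)$, we have $T_n^-\subset\hat T_n\subset T_n^+$ with probability tending to one. For large $n$, $(j,t)\in T_n^+$ implies $t\in F_{n,j}$.

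Steps 4 and 5 prove weak convergence along any sequence of sample sizes for which

$$\sqrt n\,h_n(P)\to0,\qquad\#(T_n^+\setminus T_n^-)=O(1),\qquad\|\mu_n(T_n^+)\|_\infty\le d_n^{-3}\ \text{ eventually}. \tag{16}$$

This suffices for (i), as we now check. Let $E_1=\{n:T_n^-\ne T_n^+\}$, and consider the sample sizes with $d_n=d$. They share the same grid and satisfy $\lambda_n\ge ce^d$. A given pair belongs to $T_n^+\setminus T_n^-$ only for $n$ in an interval of the form $(x,4d^8x]$. There are at most $p(d+1)$ pairs, so

$$\sum_{n\in E_1}\frac1{n\lambda_n}\le C\sum_{d\ge1}e^{-d}(d+1)\{1+\log(4d^8)\}<\infty .$$

Thus (16) holds outside the union of $E_1$ and the set in Corollary 1(i), and this union satisfies (6).

**Step 4: convergence of projections.** Let $\mathcal H$ be the closed linear span in $L_2$ of all the variables $\mathbb G^{(j)}(\tau)$. Let $\Pi$ be the orthogonal projection onto the closed span $\mathcal H_0$ of those with $j\ge2$ and $\tau\in N_j$. Then $\mathbb G^A=\mathbb G-\Pi\mathbb G$.

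Take deterministic sets $T_n$ with $T_n^-\subset T_n\subset T_n^+$, and let $\Pi_n$ be the projection onto the span of $\mathbb G(T_n)$. We claim that

$$\Pi_n\xi\to\Pi\xi\quad\text{in }L_2\text{ for every }\xi\in\mathcal H. \tag{17}$$

If $\tau$ is interior to a null interval of covariate $j$, there are $t_n\to\tau$ with $(j,t_n)\in T_n^-$. Since

$$E\|\mathbb G(t)-\mathbb G(s)\|^2\le C|t-s|, \tag{18}$$

we obtain $\Pi_n\mathbb G^{(j)}(\tau)\to\mathbb G^{(j)}(\tau)$. These variables span a dense subspace of $\mathcal H_0$, so (17) holds on $\mathcal H_0$.

To treat the orthogonal complement, write $\mathbb G=J^{-1}\Sigma^{1/2}B$, where $B$ is a vector of independent Brownian bridges. The map $\xi\mapsto E\{\xi B(\cdot)\}$ is an isometry from $\mathcal H$ onto the Cameron–Martin space of $B$ on $\Delta$. This is the Sobolev space $W^{1,2}(\Delta)^p$, with the equivalent squared norm

$$\frac{\|f(\tau_L)\|^2}{\tau_L}+\int_\Delta\|f'\|^2+\frac{\|f(\tau_U)\|^2}{1-\tau_U}.$$

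Both $J$ and $J^{-1}$ are Lipschitz. Hence $\xi\mapsto f_\xi=E\{\xi\mathbb G(\cdot)\}$ is also an isomorphism onto $W^{1,2}(\Delta)^p$.

If $\xi\perp\mathcal H_0$, then $f_\xi^{(j)}=0$ on $N_j$. Apply the map $x\mapsto\operatorname{sgn}(x)(|x|-\varepsilon)_+$ to each component of $f_\xi$, and let $\xi_\varepsilon\in\mathcal H$ correspond to the result. The new $j$th component has derivative $(f_\xi^{(j)})'1\{|f_\xi^{(j)}|>\varepsilon\}$. The derivative of a Sobolev function vanishes almost everywhere on its zero set. Dominated convergence therefore gives $\xi_\varepsilon\to\xi$ as $\varepsilon\downarrow0$.

The $j$th component of $f_{\xi_\varepsilon}$ vanishes on a neighborhood of $N_j$. By (15), $\Pi_n\xi_\varepsilon=0$ for large $n$. Hence $\Pi_n\xi\to0$, which proves (17).

**Step 5: weak convergence.** The process $\mathbb L_n$ has exactly the covariance $\Gamma$. By (17), the covariance of $\mathbb L_n-\mathcal R_{T_n}\mathbb L_n$ converges to that of $\mathbb G^A$. This process is a normalized sum of independent centered terms bounded by $Cd_n^2=o(\sqrt n)$. Lindeberg's theorem gives convergence of its finite-dimensional distributions.

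An increment of $\mathcal R_{T_n}\mathbb L_n$ has variance at most $C|t-s|$, by (18) and because $\Pi_n$ is a contraction. Its summands are bounded by $Cd_n^2|t-s|$, by (13). Therefore

$$E\|\mathcal R_{T_n}\mathbb L_n(t)-\mathcal R_{T_n}\mathbb L_n(s)\|^4\le C|t-s|^2+Cn^{-1}d_n^4|t-s|^3\le C|t-s|^2 .$$

Kolmogorov's criterion gives tightness in $C(\Delta)^p$. Also $\mathbb L_n$ converges weakly to the continuous process $\mathbb G$, by Donsker's theorem. Thus $\mathbb L_n-\mathcal R_{T_n}\mathbb L_n$ converges weakly to a continuous version of $\mathbb G^A$.

The difference $\mathcal R_{T_n}\mathbb L_n-\mathcal R_{T_n^-}\mathbb L_n$ is tight, and its variance tends to zero at each level by (17). It is therefore $o_p(1)$ uniformly. By (16), only boundedly many sets lie between $T_n^-$ and $T_n^+$. A union bound gives the same conclusion with $\hat T_n$ in place of $T_n$.

Now
$$\sqrt n(\check\beta_n-\beta_0)=\mathbb D_n-\hat{\mathcal R}_{\hat T_n}(\mathbb D_n+\mu_n).$$
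By (13), (14) and (16), the term involving $\mu_n$ is $O_p(d_n^{-1})$. Lemma 1(i), (13) and (14) then give, uniformly on $\Delta$,

$$\sqrt n(\check\beta_n-\beta_0)=\mathbb L_n-\mathcal R_{T_n^-}\mathbb L_n+o_p(1).$$

Hence $\sqrt n(\check\beta_n-\beta_0)$ converges weakly to $\mathbb G^A$.

It remains to account for setting the estimate to zero. We have

$$\sqrt n\sup_\Delta|\hat\beta_n^{A,(j)}-\check\beta_n^{(j)}|\le\sup_{\hat N_j}|\mu_n^{(j)}|+\sup_{\hat N_j}\sqrt n\,|\check\beta_n^{(j)}-\beta_0^{(j)}|.$$

The first term is $o_p(1)$ by (5) and (16). By (5), also $\hat N_j\subset F_{n,j}$ with probability tending to one. The process $\mathbb G^{A,(j)}$ is continuous and vanishes on $N_j$, so (15) shows that the second term is $o_p(1)$. This proves (i).

**Step 6: proof of (ii).** We verify (16) along the full sequence. Consider one of the finitely many vanishing endpoints in C4. Let $\gamma(x)$ be the value of $|\beta_0^{(j)}|$ at distance $x>0$ from that endpoint, inside the component, and put $\gamma(x)=0$ for $x\le0$. For some $x_0>0$, the function $\gamma$ is strictly increasing and log-concave on $(0,x_0]$. Thus, for $0<x'<x<x_1\le x_0$,

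$$\log\frac{\gamma(x)}{\gamma(x')}\ge\frac{x-x'}{x_1}\log\frac{\gamma(x_1)}{\gamma(x)}. \tag{19}$$

Taking $\gamma(x)=t$ and $\gamma(x')=t/2$ gives $x-x'\le x_1\log2/\log\{\gamma(x_1)/t\}$. For small $t$, only these endpoint neighborhoods contribute to $m(t)$. Since $x_1$ can be arbitrarily small,
$$m(t)=o\{1/\log(1/t)\}\quad\text{as }t\downarrow0.$$
Because $h_n(P)\le n^{-1/3}$ for large $n$ and $\lambda_n=O(\log n)$,

$$nh_n(P)^2\le64\lambda_n\sup_{t\le n^{-1/3}}m(t)\to0 .$$

Under C4, each $N_j$ is a finite union of disjoint null intervals. Let $(j,t)\in T_n^+$. If $V_n(t)\subset N_j$, the pair belongs to $T_n^-$. Otherwise, by (15), $t$ is within $o(1)$ of an endpoint of $N_j$ that is interior to $\Delta$. Let $x$ be its signed distance from that endpoint, taken positive outside $N_j$. Then $H_n(j,t)=\sqrt n\,\gamma(x+\delta_n)\le2d_n$.

Apply (19) with $x_1=x_0$ to the points $x$ and $x+\delta_n$, and note that $d_n=O(\log\log n)$. For large $n$,

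$$|\mu_n^{(j)}(t)|=\sqrt n\,\gamma(x)\le2d_n\exp(-c\delta_n\log n)\le d_n^{-3}.$$

The bound is trivial when $x\le0$. This verifies the third condition in (16).

Every grid point near the same endpoint with a smaller signed distance has $H_n\le\sqrt n\,\gamma(x)\le d_n^{-3}$, and so gives a pair in $T_n^-$. Each endpoint therefore contributes at most one pair to $T_n^+\setminus T_n^-$. This verifies the second condition and proves (ii).

**Step 7: proof of (iii).** Apply Lemma 1(i) to the model with only the covariates in $S$. Its limit process is

$$\mathbb G^{or}=J_{SS}^{-1}(J\mathbb G)_S=\mathbb G_S+J_{SS}^{-1}J_{SS^c}\mathbb G_{S^c}.$$

For $j\notin S$ we have $N_j=\Delta$, so the components of the last term lie in $\mathcal H_0$. Hence $\mathbb G^{or}=\mathbb G_S^A+\Pi\mathbb G^{or}$. The two summands are jointly Gaussian and orthogonal, and therefore independent.

For any $t\in N_j$, (18) gives

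$$\operatorname{var}\mathbb G^{A,(j)}(\tau)\le E\{\mathbb G^{(j)}(\tau)-\mathbb G^{(j)}(t)\}^2\le C|\tau-t|.$$

On the other hand,
$$\operatorname{var}\mathbb G^{or,(j)}(\tau)=\tau(1-\tau)\{J_{SS}(\tau)^{-1}\Sigma_{SS}J_{SS}(\tau)^{-1}\}_{jj}\ge c.$$
Minimizing over $t\in N_j$ completes the proof. ∎

## References

- Bousquet O. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*. 2002; 334:495–500.
- Brown LD, Low MG. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*. 1996; 24:2524–2535.
- Chen K, Lin Y, Wang Z, Ying Z. Nearly semiparametric efficient estimation of quantile regression. 2017. arXiv:1705.09599.
- Devroye L. On arbitrarily slow rates of global convergence in density estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*. 1983; 62:475–483.
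- Dümbgen L, Spokoiny VG. Multiscale testing of qualitative hypotheses. *Annals of Statistics*. 2001; 29:124–152.
- Jacobson T, Ham D, Sherwood B. Global inference for high dimensional quantile regression with heterogeneity. 2026. arXiv:2610.14347.
- Koenker R, Bassett G. Regression quantiles. *Econometrica*. 1978; 46:33–50.
- Leeb H, Pötscher BM. Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*. 2008; 142:201–211.
- Peng L, Huang Y. Survival analysis with quantile regression models. *Journal of the American Statistical Association*. 2008; 103:637–649.
- Peng L, Xu J, Kutner N. Shrinkage estimation of varying covariate effects based on quantile regression. *Statistics and Computing*. 2014; 24:853–869.
- Powell JL. Estimation of monotonic regression models under quantile restrictions. In: Barnett WA, Powell J, Tauchen G, editors. *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press; 1991.
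- van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer; 1996.
- van Erven T, Grünwald P, de Rooij S. Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC–BIC dilemma. *Journal of the Royal Statistical Society, Series B*. 2012; 74:361–417.
- Volgushev S, Wagener J, Dette H. Censored quantile regression processes under dependence and penalization. *Electronic Journal of Statistics*. 2014; 8:2405–2447.
- Wu X, Zhou X. On Hodges' superefficiency and merits of oracle property in model selection. *Annals of the Institute of Statistical Mathematics*. 2019; 71:1093–1119.
- Wu Y, Liu Y. Variable selection in quantile regression. *Statistica Sinica*. 2009; 19:801–817.
- Yang Y. Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*. 2005; 92:937–950.
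- Zheng Q, Peng L, He X. Globally adaptive quantile regression with ultra-high dimensional data. *Annals of Statistics*. 2015; 43:2225–2258.
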